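# ON LOGARITHMIC GAP CONDITIONS FOR ALGEBRAIC INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when real parameters can be chosen so that the real $n\times n$ matrix $A+\sum_{k=1}^n c_kA_k$ has $n$ prescribed distinct real eigenvalues. Under the usual normalization $a_{ii}^{(k)}=\delta_{ik}$ we prove a criterion that contains Zhang's solvability theorem. For bounded off-diagonal data, and sufficiently small off-diagonal parts of the $A_k$, it lowers the required eigenvalue gap from order $n$ to order $\log n$. For the additive problem with off-diagonal entries in $[-1,1]$, we show that the least gap that always guarantees a real solution is $\log n+s_*+o(1)$ as $n\to\infty$, with or without symmetry. Here $s_*\approx1.42$ is the real root of $\int_0^\infty (u-1)e^{-su}\,du/\Gamma(u)=0$.

*Mathematics subject classification:* 15A18, 15A29.
*Key words:* Inverse eigenvalue problem, Real solvability, Eigenvalue separation.

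## 1. Introduction

Let $n\ge2$, let $\lambda_1>\dots>\lambda_n$ be real, and let $d=\min_i(\lambda_i-\lambda_{i+1})$. The given matrices $A=(a_{ij})$ and $A_k=(a_{ij}^{(k)})$ are real and of order $n$. Three classical problems are considered.

**Problem A** (additive). Choose a real diagonal $D$ so that the spectrum of $A+D$ is $\{\lambda_1,\dots,\lambda_n\}$.

**Problem M** (multiplicative). Choose a real diagonal $D$ so that $DA$ has this spectrum.

**Problem G** (general). Choose $c\in\mathbb R^n$ so that $A(c)=A+\sum_kc_kA_k$ has this spectrum.

Problem A always has a complex solution [1]. Real solutions are usually obtained by assuming that $d$ is large. Let $N_p(X)$ be the largest $\ell^p$ norm of a row of $X$ with its diagonal entry deleted. Problem A is solvable if $d\ge2N_1(A)$ (de Oliveira [2]). For symmetric $A$ with zero diagonal it is solvable if $d\ge2\sqrt3\,N_2(A)$ (Hadeler [3]), or if $d$ exceeds twice the spectral radius (Laborde [4]). Refinements and extensions to Problem G are given in [5–9]; see also the survey [10]. Zhang [11, Theorem 2] obtained a family of row-sum conditions for nonsymmetric Problem G, depending on a common bound $K$ for the eigenvector entries.

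When all off-diagonal entries have modulus one, the conditions just stated require a gap of order at least $n$, or $\sqrt n$ in the symmetric case. We know of no earlier general condition of smaller order. This paper shows that the correct order is $\log n$. The main idea is to use the separation of all the eigenvalues, since the $k$th neighbour of $\lambda_j$ lies at distance at least $kd$.

Section 2 collects the topological tools. Section 3 gives a criterion for Problem G that contains Zhang's theorem, together with explicit forms of it. For Problem A these include
$$d\ge(2\log n+5)N_\infty(A)\qquad\text{and}\qquad d\ge3.25\,N_2(A).$$
The second condition removes the symmetry assumption from Hadeler's theorem and lowers its constant; with symmetry, $2.36$ suffices. Section 4 contains the principal result, which determines the optimal gap for Problem A with $N_\infty(A)\le1$ up to $o(1)$.

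As in [11], we assume throughout that $a_{ii}=0$ in Problem A, $a_{ii}=1$ in Problem M, and $a_{ii}^{(k)}=\delta_{ik}$ in Problem G. The *symmetric case* means that $A$ and all $A_k$ are symmetric. Logarithms are natural, $\gamma$ is Euler's constant, and $\mathbf 1=(1,\dots,1)^T$. For a permutation $\pi$, define matrices $S$ and $E$ with zero diagonal by
$$s_{ij}=a_{ij}+\sum_k(\lambda_{\pi(k)}-a_{kk})a_{ij}^{(k)},\qquad E_{ij}=\sum_k|a_{ij}^{(k)}|\qquad(i\ne j).$$

## 2. Equivalent Determinantal System

Fix $\pi$ and put $x_i=\lambda_{\pi(i)}-a_{ii}-c_i$. Then $A(c)$ has diagonal entries $\lambda_{\pi(i)}-x_i$ and off-diagonal entries $s_{ij}-\sum_kx_ka_{ij}^{(k)}$. Let $M_t(x)$ be this matrix with its off-diagonal part multiplied by $t$, and set
$$F_j(x,t)=\det\big(\lambda_{\pi(j)}I-M_t(x)\big)\prod_{i\ne j}\operatorname{sgn}(\lambda_{\pi(j)}-\lambda_{\pi(i)}).$$
Problem G is equivalent to $F(x,1)=0$. In the symmetric case it is also equivalent to $G(x)=0$, where $G_j(x)$ is $\lambda_{\pi(j)}$ minus the $\pi(j)$th largest eigenvalue of $M_1(x)$.

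The next theorem applies two standard principles, the Poincaré–Miranda theorem and homotopy invariance of the degree. Degree theory was used for these problems already in [5].

**Theorem 1.** *Let $\Omega=\prod_i[-\sigma_i^-,\sigma_i^+]$ with $\sigma_i^\pm\ge0$. Each of the following conditions implies that Problem G has a solution with $x\in\Omega$.*

*(i) For every $j$, $F_j(x,1)\ge0$ on the face $x_j=\sigma_j^+$ and $F_j(x,1)\le0$ on the face $x_j=-\sigma_j^-$.*

*(ii) In the symmetric case, the same inequalities hold for $G_j$.*

*(iii) $0<\sigma_i^\pm<d$ for all $i$, and $F(x,t)\neq0$ for $x\in\partial\Omega$ and $0<t\le1$.*

*Proof.* (i) Send $x$ to the point of $\Omega$ nearest to $x-F(x,1)$. This map has a fixed point by Brouwer's theorem. At that point, $F_j>0$ would force $x_j=-\sigma_j^-$, and $F_j<0$ would force $x_j=\sigma_j^+$. Both are excluded. The proof of (ii) is identical.

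(iii) On $\Omega$, the function $F_j(x,0)=x_j\prod_{i\ne j}|\lambda_{\pi(j)}-\lambda_{\pi(i)}+x_i|$ is a positive multiple of $x_j$. So $F(\cdot,0)$ has no boundary zero and has degree one. Hence $F(\cdot,1)$ has degree one. ∎

## 3. Sufficient Conditions for Real Solvability

Given $\sigma_1,\dots,\sigma_n\ge0$, put $b_{ii}=0$, $d_{ii}=\sigma_i$, and
$$b_{ij}=|s_{ij}|+\sum_k\sigma_k|a_{ij}^{(k)}|,\qquad d_{ij}=|\lambda_{\pi(i)}-\lambda_{\pi(j)}|-\sigma_i\qquad(i\ne j).$$
Call an index set $J$ *dominant for $j$* if there are numbers $K_i>0$, which may depend on $j$ and $J$, such that
$$\sum_{l\in J}b_{il}K_l\le d_{ij}K_i\qquad(i\in J).\tag{1}$$

**Theorem 2.** *Suppose that $\{1,\dots,n\}$ is dominant for every $j$. Then Problem G has a solution with*
$$|c_i-(\lambda_{\pi(i)}-a_{ii})|\le\sigma_i,\qquad i=1,\dots,n.\tag{2}$$
*In the symmetric case it suffices that, for every $j$, the two sets $\{i:\pi(i)\ge\pi(j)\}$ and $\{i:\pi(i)\le\pi(j)\}$ be dominant for $j$.*

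The proof uses a familiar consequence of Gershgorin's theorem.

**Lemma 1.** *Let $X$ be real, with $\sum_{l\ne i}|X_{il}|K_l\le X_{ii}K_i$ for all $i$ and some $K_i>0$. Then $\det X\ge0$. If $X$ is symmetric, it is positive semidefinite.*

*Proof.* Apply Gershgorin's theorem to $\operatorname{diag}(K_i)^{-1}X\operatorname{diag}(K_i)$. The real eigenvalues are nonnegative, and the others occur in conjugate pairs. ∎

*Proof of Theorem 2.* Let $x\in\prod_i[-\sigma_i,\sigma_i]$ with $x_j=\pm\sigma_j$. In $\lambda_{\pi(j)}I-M_1(x)$, multiply row $j$ by $\pm1$ and each row $i\ne j$ by $\operatorname{sgn}(\lambda_{\pi(j)}-\lambda_{\pi(i)})$. The resulting matrix has $i$th diagonal entry at least $d_{ij}$, and its off-diagonal entries are bounded in modulus by the $b_{il}$. Lemma 1 gives $\pm F_j(x,1)\ge0$, so Theorem 1(i) applies.

In the symmetric case, let $x_j=\sigma_j$. By Lemma 1, the principal submatrix of $\lambda_{\pi(j)}I-M_1(x)$ on $\{i:\pi(i)\ge\pi(j)\}$ is positive semidefinite. Its order is $n-\pi(j)+1$, so the Courant–Fischer theorem gives $G_j(x)\ge0$. For $x_j=-\sigma_j$, the other set gives $G_j(x)\le0$ in the same way. Apply Theorem 1(ii). ∎

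**Remark 1.** The hypotheses of [11, Theorem 2] provide $K>0$ and $\sigma_i\ge0$ with
$$\sigma_i=K\sum_lb_{il},\qquad|\lambda_{\pi(i)}-\lambda_{\pi(j)}|\ge(K^{-1}+1)\sigma_i+(K^{-1}-1)b_{ij}\quad(i\ne j).\tag{3}$$
Here we read formulas (4) and (16) of [11] as its proof requires, with $a_{kk}$ and $|a_{ij}^{(k)}|$. Conditions (3) give (1) for $J=\{1,\dots,n\}$, with $K_j=1$ and $K_i=K$ for $i\ne j$. Thus Theorem 2 contains Zhang's theorem, including its bound (2).

Weights that decay with $|\pi(i)-\pi(j)|$ give the following explicit conditions. Their form comes from Ostrowski's Hölder-type nonsingularity criterion [12].

**Theorem 3.** *Let $p$ and $C$ be taken from the table.*

| | $1<p<\infty$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| general case | $2p+4$ | $3.25$ | $2\log n+5$ |
| symmetric case | $p+3$ | $2.36$ | $\log n+4$ |

*If, for a permutation $\pi$,*
$$d\ge C\Big(N_p(S)+\frac d2N_p(E)\Big),\tag{4}$$
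*then Problem G has a solution satisfying (2) with $\sigma_i=d/2$.*

*Proof.* Take $\sigma_i=d/2$ and $1/p+1/q=1$. By (4), each row of $(b_{il})$ has $\ell^p$ norm at most $d/C$. Fix $j$ and one of the sets $J$ in Theorem 2, and put
$$\tau_i=C\,\Big||\pi(i)-\pi(j)|-\tfrac12\Big|,\qquad K_i=(1+\tau_i^q)^{-1/q},\qquad\Sigma=\sum_{i\in J}K_i^q .$$
Then $d_{ij}\ge d\tau_i/C$. If $\Sigma\le1$, Hölder's inequality gives
$$\sum_{l\in J}b_{il}K_l\le\frac dC(1-K_i^q)^{1/q}=\frac dC\tau_iK_i\le d_{ij}K_i .$$

It remains to check that $\Sigma\le1$. With $\kappa=2$ in general and $\kappa=1$ in the symmetric case,
$$\Sigma\le\frac1{1+(C/2)^q}+\kappa\sum_{k\ge1}\frac1{1+C^q(k-\frac12)^q}.\tag{5}$$
By convexity, $(k-\frac12)^{-q}\le\int_{k-1}^kt^{-q}dt$ for $k\ge2$. For $1<p<\infty$, since $C\ge2$, this gives
$$\Sigma\le\frac{2(\kappa+1)+\kappa(p-1)}{C},$$
which proves the first column.

For $p=2$, the series in (5) equals $\frac t2\tanh t$ with $t=3.14159\ldots/C$. The right side of (5) is below $0.998$ for both $(\kappa,C)=(2,3.25)$ and $(1,2.36)$.

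For $p=\infty$, keep only the terms that occur in $\Sigma$, and use $\sum_{k=1}^m(k-\frac12)^{-1}\le2+\log m$. If the values $\pi(i)$, $i\in J$, lie on one side of $\pi(j)$, then $C\Sigma\le4+\log n$. Otherwise $C\Sigma\le6+2\log(n/2)<2\log n+5$. ∎

In Problem A we have $S=A$ and $E=0$. In Problem M we have $s_{ij}=\lambda_{\pi(i)}a_{ij}$ and $E_{ij}=|a_{ij}|$. This gives two corollaries.

**Corollary 1.** *If $d\ge CN_p(A)$, with $p,C$ as in Theorem 3, then for every $\pi$ Problem A has a solution $D=\operatorname{diag}(c_i)$ with $|c_i-\lambda_{\pi(i)}|\le d/2$.*

**Corollary 2.** *The same conclusion holds for Problem M if $d\ge CN_p(A)(\max_i|\lambda_i|+d/2)$, with $C$ from the first row of the table.*

**Example 1.** Suppose that $|s_{ij}|=1$ for $i\neq j$ and $N_\infty(E)\le1/(2\log n+5)$. For every $K$, conditions (3) force $d\ge(1+K)(n-2)+K+K^{-1}\ge n$. Theorem 3 needs only $d\ge4\log n+10$.

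For Problem A with such entries and $n=1000$, a gap of $19$ suffices. If $A$ is symmetric, $11$ suffices, whereas Hadeler's condition asks for more than $109$.

**Example 2.** The constant $2\log n+5$ in Theorem 3 is optimal up to a bounded additive term. Take $\pi=\mathrm{id}$ and $\lambda_l=-ld$ with $d>2$. Let $k=\lceil n/2\rceil$, let $u_l=-1$ for $l\le k$ and $u_l=1$ for $l>k$, and set $a_{il}=u_l$ for $i\ne l$.

Suppose that Problem A has a solution with $|c_l-\lambda_l|\le d/2$. The numbers $t_l=c_l-u_l$ are nonincreasing, and $|t_l-\lambda_l|<d$. Since $A+D=\operatorname{diag}(t_l)+\mathbf 1u^T$,
$$\prod_l(z-\lambda_l)=Q(z)\Big(1-\sum_l\frac{u_l}{z-t_l}\Big),\qquad Q(z)=\prod_l(z-t_l).$$
An equality $t_l=t_{l+1}$ would produce an eigenvalue strictly between $\lambda_{l+1}$ and $\lambda_l$, so the $t_l$ are distinct. Comparing signs at $z=t_l$ gives $\operatorname{sgn}(\lambda_l-t_l)=u_l$. Setting $z=\lambda_k$ then gives
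$$1=\sum_l\frac{u_l}{\lambda_k-t_l}>\frac1d\sum_l\frac1{|k-l|+1}>\frac{2\log n-2}{d}.$$

## 4. The Optimal Gap for the Additive Problem

In Example 2 the permutation was prescribed. When it may be chosen, the leading constant drops from $2$ to $1$, and the next term can be identified as well.

**Theorem 4.** *The equation*
$$\int_0^\infty\frac{(u-1)e^{-su}}{\Gamma(u)}\,du=0\tag{6}$$
*has exactly one real root $s_*$.*

*(i) For each $s>s_*$ there is $n_0(s)$ such that, for $n\ge n_0(s)$, Problem A is solvable for every real $A$ and every spectrum with $d\ge(\log n+s)N_\infty(A)$.*

*(ii) For each $s<s_*$ and all large $n$, Problem A has no solution for $A=\mathbf 1\mathbf 1^T-I$ and $\lambda_j=-j(\log n+s)$.*

The matrix in (ii) is symmetric, so the threshold for symmetric matrices is also $\log n+s_*+o(1)$. Quadrature gives $s_*\approx1.42$; this value is not used below. The proof does not give an explicit $n_0(s)$, whereas Corollary 1 holds for every $n$.

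### 4.1. Three Lemmas

For a positive function $\phi$ on $(0,\infty)$, let $\mathcal M(\phi)=\int u\phi\,du/\int\phi\,du$. By Chebyshev's integral inequality,
$$\mathcal M(\phi_1)\le\mathcal M(\phi_2)\quad\text{if }\phi_1/\phi_2\text{ is nonincreasing},\tag{7}$$
and the inequality is strict if the ratio decreases strictly. Define
$$\chi(s)=\mathcal M\Big(\frac{e^{-su}}{\Gamma(u)}\Big),\qquad\chi_n(T)=\mathcal M\Big(e^{-Tu}\prod_{j=0}^{n-2}(u+j)\Big)\quad(T>0).$$
Both functions are continuous and strictly decreasing. Equation (6) says that $\chi(s)=1$.

**Lemma 2.** *Equation (6) has a unique real root $s_*$, and $s_*>\gamma$. For $s>\gamma$, $\chi_n(\log n+s)\to\chi(s)$.*

*Proof.* Let $\psi=\Gamma'/\Gamma$, which is increasing and strictly concave. The function $\phi=e^{-su}/\Gamma(u)$ vanishes at $0$ and $\infty$, and $\phi'=-(s+\psi)\phi$. Hence $\int\psi\phi/\int\phi=-s$, and Jensen's inequality gives $\psi(\chi(s))>-s$. As $\psi(1)=-\gamma$, we get $\chi(\gamma)>1$.

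Since $e^{-\gamma u}/\Gamma(u+1)$ decreases, (7) gives $\chi(s)\le\mathcal M(ue^{-(s-\gamma)u})=2/(s-\gamma)$ for $s>\gamma$. This proves the first assertion.

Finally, $n^{-u}u\prod_{j=1}^{n-2}(1+u/j)$ tends to $1/\Gamma(u)$ and is at most $ue^{\gamma u}$. The second assertion follows by dominated convergence. ∎

The next lemma is a discrete relative of the Stein–Weiss theorem on the Hilbert transform of an indicator function [13].

**Lemma 3.** *Let $d\ge1$, $U_i=\sum_{m\ne i}(\lambda_i-\lambda_m)^{-1}$ and $\omega_i=e^{U_i}/n$. Then $\sum_i\omega_i^2$ is bounded by an absolute constant.*

*Proof.* Write
$$R(z)=\prod_m\Big(1+\frac1{z-\lambda_m}\Big)=1+\sum_m\frac{\rho_m}{z-\lambda_m}.$$
The residues $\rho_m=\prod_{l\ne m}(1+(\lambda_m-\lambda_l)^{-1})$ are nonnegative, and expansion at infinity gives $\sum\rho_m=n$. For real $|t|\ge1$ we have $\log|1+(t+\sqrt{-1})^{-1}|=t^{-1}+O(t^{-2})$. Therefore, with an absolute constant $C_0$,
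$$e^{U_i}\le C_0|R(\lambda_i+\sqrt{-1})|\le C_0+C_0\sum_m\frac{\rho_m}{\sqrt{1+(i-m)^2}}.$$
Minkowski's inequality now gives $(\sum_ie^{2U_i})^{1/2}=O(n)$. ∎

**Lemma 4.** *Let $f_1,\dots,f_n\in[-B,B]$ have mean $\bar f$ and variance $V$. Let $0\ne w\in\mathbb R^n$, let $\tau$ be a uniformly random permutation, and put $X=\sum_mw_m(f_{\tau(m)}-\bar f)$. Then, for $t>0$,*
$$\mathbb EX^2\le2V\sum w_m^2,\qquad\mathbb P(|X|\ge t)\le2\exp\Big(-\frac{t^2}{4B^2\sum w_m^2}\Big).$$

*Proof.* Two different variables $f_{\tau(m)}$ have covariance $-V/(n-1)$, which gives the first bound.

These variables are negatively associated [14]. In particular, for nonnegative functions of the individual variables that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. Split $X=X_++X_-$ according to the sign of $w_m$. Hoeffding's lemma [15] then gives $\mathbb Ee^{2aX_\pm}\le\exp(2a^2B^2\sum_{\pm w_m>0}w_m^2)$ for real $a$. By Cauchy–Schwarz, $\mathbb Ee^{aX}\le\exp(a^2B^2\sum w_m^2)$. Apply Markov's inequality and optimize in $a$. ∎

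### 4.2. Proof of Theorem 4(ii)

We use standard facts about rank-one updates. If $Q(t)=\prod_m(t-c_m)$ and $T>0$, then $\operatorname{diag}(c_m)+\mathbf 1\mathbf 1^T/T$ has characteristic polynomial $R=Q-Q'/T$. Its roots $\nu_1\ge\nu_2\ge\cdots$ and the decreasing rearrangement $c^*$ of $c$ satisfy
$$\nu_1\ge c_1^*\ge\nu_2\ge c_2^*\ge\cdots.\tag{8}$$
Since $(e^{-Tt}Q)'=-Te^{-Tt}R$, we also have
$$Q(t)=T\int_0^\infty e^{-Tu}R(t+u)\,du.\tag{9}$$

Let $T=\log n+s$ with $s<s_*$. Lemma 2 and monotonicity give $\chi_n(T)>1$ for large $n$. If the problem in (ii) had a solution, then scaling and shifting would give real $c_m$ with
$$R(u)=(u-1)\prod_{j=0}^{n-2}(u+j).$$
By (8), $c_1^*\ge0\ge c_2^*$, so $Q(0)\le0$. By (9) and $\chi_n(T)>1$, however, $Q(0)>0$. ∎

### 4.3. Proof of Theorem 4(i)

The plan is to order the rows and columns at random and apply Theorem 1(iii). A boundary zero will force the matrix to behave, near one eigenvalue, like the rank-one update above. Formula (9) then excludes that zero.

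Fix $s>s'>s_*$ and $b$ with $\chi(s')<b<1$. Write
$$\ell=\log n,\qquad\eta=\frac{\log\ell}{\ell}.$$
Suppose that there are counterexamples for infinitely many $n$. All limits are taken along this sequence, indices may depend on $n$, and implied constants do not depend on $n$. After scaling, $d=1$ and the given matrix is $A/(\ell+s)$ with $|a_{jk}|\le1$.

Use the normalized inner product $\langle u,v\rangle=n^{-1}\sum u_mv_m$, and let $\|\cdot\|$ denote its vector and operator norms. Put $\bar A=A/n$. Then
$$\|\bar Av\|_\infty,\ \|\bar A^Tv\|_\infty\le n^{-1}\sum_m|v_m|\le\|v\|.\tag{10}$$

**Step 1. Choice of the ordering.** Let $\beta=\max|\langle u,\bar Au\rangle|\le1$, the maximum being over $u\in\{\pm1\}^n$. Solvability is unaffected by similarity with a signed permutation matrix, and by negating both $A$ and the spectrum. So we may assume $\beta=\langle\mathbf 1,\bar A\mathbf 1\rangle$. Passing to a subsequence, we may assume that $\beta$ converges.

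Define $f_{im}=(\lambda_i-\lambda_m)^{-1}$ if $|i-m|>\ell^2$, and $f_{im}=0$ otherwise. Then $\sum_mf_{im}^2=O(\ell^{-2})$. Permute the rows and columns of $A$ by the same uniformly random permutation. Apply Lemma 4 to the $n^2$ functions $m\mapsto a_{jm}a_{mk}$, with $j,k$ in the original labelling, and take a union bound. With probability $1-o(1)$, the permuted matrix satisfies
$$\sum_mf_{im}\big(a_{jm}a_{mk}-n^{-1}(A^2)_{jk}\big)=O(\ell^{-1/2})\quad\text{uniformly in }i,j,k.\tag{11}$$

If $\beta\to1$, we impose two more requirements on the ordering. In this case $n^{-2}\sum_{j,k}(1-a_{jk})^2\le2(1-\beta)\to0$. Hence $\|\bar A-\Pi\|\to0$, where $\Pi=\mathbf 1\mathbf 1^T/n$.

The resolvent of $\Pi$ has norm at most $2$ on the circle $|z-1|=\frac12$. So the spectral projection $P$ of $\bar A$ for this circle satisfies $\|P-\Pi\|\to0$, and it is real and of rank one. Take $r=P\mathbf 1$ and write $Pv=\langle y,v\rangle r$. Then
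$$\bar Ar=\mu r,\quad\bar A^Ty=\mu y,\quad\langle y,r\rangle=1,\quad\mu\to1,\quad\|r-\mathbf 1\|+\|y-\mathbf 1\|\to0.$$
By (10), $\mu\le1$ and $\|r\|_\infty,\|y\|_\infty\le2$ for large $n$. The numbers $g_m=y_mr_m$ have mean $1$, are bounded by $4$ in modulus, and satisfy $\|g-\mathbf 1\|\to0$. The vectors $r,y,g$ are permuted together with $A$. Put
$$Y_i=|y_i-1|+|r_i-1|+\Big|\sum_{m\ne i}\frac{g_m-1}{\lambda_i-\lambda_m}\Big|+\sum_{m\ne i}\frac{|g_m-1|}{(i-m)^2}.$$

Uniformly in $i$, we have $\mathbb EY_i^2=o(1)$ and $\mathbb Ee^{4Y_i}=O(1)$. Indeed, Lemma 4 handles the third term, and the other terms are bounded with expectation $o(1)$. Consequently
$$\mathbb E(e^{2Y_i}-1)\le2(\mathbb EY_i^2\;\mathbb Ee^{4Y_i})^{1/2}=o(1).$$
Lemma 3 with Markov's inequality, and Lemma 4 with a union bound, show that with probability $1-o(1)$
$$\sum_i\omega_i^2(e^{2Y_i}-1)=o(1),\qquad\max_i\Big|\sum_mf_{im}(g_m-1)\Big|=O(\ell^{-1/2}).\tag{12}$$

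Fix an ordering that satisfies (11), and also (12) if $\beta\to1$. Since the problem is unsolvable, condition (iii) of Theorem 1 fails for $\pi=\mathrm{id}$ and $\Omega=[-\frac13,b]^n$. So there are $x\in\Omega$, an index $i_0$ and a number $\alpha$ with
$$x_{i_0}\in\{-\tfrac13,b\},\qquad0<\alpha\le(\ell+s)^{-1},$$
such that $\operatorname{diag}(c_m)+\alpha A$ has eigenvalues $\lambda_1,\dots,\lambda_n$, where $c_m=\lambda_m-x_m$.

**Step 2. The eigenvector equation.** For $m\ne i$, the difference $(\lambda_i-c_m)^{-1}-(\lambda_i-\lambda_m)^{-1}$ is $O((i-m)^{-2})$. Because $x_m\ge-\frac13$, it is also at most $\frac12(i-m)^{-2}$. As $\sum_{k=1}^{n-1}1/k<\ell+\gamma$, we obtain
$$W_i:=\sum_{m\ne i}\frac1{\lambda_i-c_m}=U_i+O(1),\qquad W_i\le\ell+\gamma+2.\tag{13}$$

For an index $i$, take a real eigenvector $z$ for $\lambda_i$ with $\sum|z_m|=1$, and put $v=Az$. Then $\|v\|_\infty\le1$ and $(\lambda_i-c_m)z_m=\alpha v_m$. Set
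$$\theta=\alpha\sum_mf_{im},\qquad e_i=0,\qquad e_m=\frac{\alpha}{\lambda_i-c_m}-\alpha f_{im}\quad(m\ne i).$$
We have $|\theta|\le\alpha(\ell+\gamma)\le1$ and $\sum|e_m|=O(\eta)$.

In $v=Az$, substitute $z_m=(\alpha f_{im}+e_m)v_m$ for $m\neq i$. To evaluate the terms containing $f_{im}$, multiply (11) by $\alpha z_k$ and sum over $k$. The result is
$$v_j=\theta(\bar Av)_j+a_{ji}z_i+\sum_ma_{jm}e_mv_m+O(\ell^{-3/2})\quad\text{uniformly in }j.\tag{14}$$
The same substitution gives $1\le|z_i|+(2+o(1))\|v\|_\infty$. Thus $\|v\|_\infty\ge\frac13$ for large $n$ whenever $z_i=o(1)$.

Now take $i=i_0$. Then $z_i=\alpha v_i/x_i=O(\alpha)$, so $\|v-\theta\bar Av\|_\infty=o(1)$. Let $V=\|v\|_\infty$, and let $u\in\{\pm1\}^n$ be a sign vector of $v$. By (10), $V\le n^{-1}\sum|v_m|+o(1)$, that is, $n^{-1}\sum|Vu_m-v_m|=o(1)$. Therefore
$$V=\langle u,v\rangle+o(1)=\theta V\langle u,\bar Au\rangle+o(1).$$
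Since $V\ge\frac13$, this forces $\beta\to1$ and $|\theta|\to1$. So (12) is available, and $\alpha\ell\to1$.

**Step 3. Reduction to a scalar equation.** Put
$$T=\frac1{\alpha\mu}\ge\ell+s,\qquad\Delta_i=T-W_i .$$
By (13) and $s>\gamma$, we have $\Delta_i\ge-2$.

Let $i$ be any index, with $z,v$ as in Step 2. Write $v=\xi r+h$, where $\xi=\langle y,v\rangle=O(1)$ and $h=(I-P)v$. The operator $I-P$ commutes with $\bar A$ and is bounded in the maximum norm. So (14) gives $\|h-\theta\bar Ah\|_\infty=O(\eta+|z_i|)$. Since $\|\bar A(I-P)\|\to0$, we get $\|h\|=O(\eta+|z_i|)$. Then (10) gives
$$\|h\|_\infty=O(\eta+|z_i|).\tag{15}$$
In particular, $|\xi|\ge\frac17$ for large $n$ whenever $z_i=o(1)$.

Take the inner product of (14) with $y$, using $n^{-1}\sum_jy_ja_{jm}=\mu y_m$. This yields
$$\xi/\mu=\theta\xi+y_iz_i+\sum_my_me_mv_m+O(\ell^{-3/2}).$$
Insert $v_m=\xi r_m+h_m$ and use (15). By (12), we may also replace $\theta$ by $\alpha\sum_m f_{im}g_m$ with error $O(\ell^{-3/2})$. Divide by $\alpha$, noting that $\eta^2+\ell^{-3/2}=o(\alpha)$. We obtain
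$$\xi(\Delta_i-\zeta_i)=\frac{z_i}\alpha\big(y_i+O(\eta)\big)+o(1),\qquad\zeta_i=\sum_{m\ne i}\frac{g_m-1}{\lambda_i-c_m}.\tag{16}$$
The first estimate of Step 2 shows both that $\zeta_i=O(Y_i)$ and that $|\zeta_i|\le Y_i+O(1)$. We draw three conclusions.

*(a) $\Delta_{i_0}=O(1)$.*

For $i=i_0$ we have $z_i=O(\alpha)$, so (16) gives $\Delta_i-\zeta_i=O(1)$. Hence $U_i+Y_i\ge\ell-O(1)$, and $\omega_i^2e^{2Y_i}$ is bounded away from zero. By (12), $\omega_i$ is then bounded away from zero, and $Y_i=o(1)$. So $\zeta_i=o(1)$, which proves (a).

*(b) If $\Delta_i=O(1)$, then for large $n$*
$$x_i>0\qquad\text{and}\qquad\sum_{m=1}^n\frac1{\lambda_i-c_m}=T+o(1).\tag{17}$$

Here $U_i\ge\ell-O(1)$, so (12) gives $Y_i=o(1)$. Thus $\zeta_i\to0$ and $y_i,r_i\to1$, and (16) gives $z_i=O(\alpha)$. It follows that $|\xi|\ge\frac17$ and $x_iz_i/\alpha=v_i=\xi+o(1)$. Multiplying (16) by $x_i$, we find $x_i\Delta_i\to1$.

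If $-\frac13\le x_i\le0$, then $x_i\Delta_i\le\frac23$, because $\Delta_i\ge-2$. So $x_i>0$ for large $n$. As $\Delta_i$ is bounded, $1/x_i=\Delta_i+o(1)$, which is (17).

*(c) If $\Delta_i=O(1)$, then $i<n$ for large $n$, and $\Delta_{i+1}=O(1)$.*

The bound $U_i\ge\ell-O(1)$ excludes $i=n$. With $\delta=\lambda_i-\lambda_{i+1}$, we have
$$U_i\le\sum_{k=0}^{n-2}\frac1{\delta+k}\le1+\log(1+n/\delta),$$
so $\delta=O(1)$. Hence
$$|U_{i+1}-U_i|\le2+\delta\sum_{m\ne i,i+1}\frac1{|i-m|\,|i+1-m|}=O(1),$$
and (c) follows from (13).

Fix an integer $L\ge3$ with $2/(L-2)<s-s'$. By (a)–(c), statement (17) holds at each of the indices $i_0,\dots,i_0+L$. In particular, $x_{i_0}=b$.

**Step 4. The contradiction.** Write $i=i_0$ and define
$$Q(t)=\prod_{m\ge i}(t-c_m),\qquad\Psi=Q'/Q,\qquad T'=\Psi(\lambda_i).$$
For $i\le k\le i+L$, (17) reads
$$\Psi(\lambda_k)=T+\sum_{m<i}\frac1{c_m-\lambda_k}+o(1).$$
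Since $c_m>\lambda_i$ for $m<i$, the sum is nonnegative and nonincreasing in $k$. Therefore
$$T'\ge T-o(1),\qquad\Psi(\lambda_k)\le T'+o(1).\tag{18}$$

Let $\nu_i\ge\dots\ge\nu_n$ be the roots of $R=Q-Q'/T'$. They interlace the decreasing rearrangement $c_i^*,\dots,c_n^*$ of $c_i,\dots,c_n$, as in (8). Since $0<x_k\le b$ for $i\le k\le i+L$,
$$\lambda_i>c_i>\lambda_{i+1}>\dots>c_{i+L-1}>\lambda_{i+L}>\max_{m\ge i+L}c_m .$$
As $R(\lambda_i)=0$, it follows that $\nu_i=\lambda_i=c_i+b$.

We claim that $\nu_k\le\lambda_k+1-b$ for $i<k\le i+L$ and large $n$. Suppose not. Interlacing gives $\nu_k\le c_{k-1}$, and equality is impossible because $c_{k-1}$ is a simple zero of $Q$. So $\Psi$ has no pole on $[\lambda_k,\nu_k]$, and $\Psi(\nu_k)=T'$. Every term of $\Psi$ decreases on this interval, and the term $(t-c_k)^{-1}$ decreases by at least
$$\frac1{x_k}-\frac1{x_k+1-b}\ge\frac1b-1 .$$
Thus $\Psi(\lambda_k)\ge T'+b^{-1}-1$, contrary to (18). The claim follows.

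Put $p_j=c_i-\nu_{i+j}$. The claim gives $p_j\ge j-1$ for $1\le j\le L$. For $j>L$, interlacing gives $\nu_{i+j}\le c^*_{i+j-1}\le\lambda_{i+j-1}+\frac13$, so $p_j\ge j-3$.

Apply (9), with $T'$ in place of $T$, at $t=c_i$. Since $Q(c_i)=0$, it says that
$$b=\mathcal M(\phi),\qquad\phi(u)=e^{-T'u}\prod_{j=1}^{n-i}(u+p_j).$$
By the bounds on $p_j$, (18) and the choice of $L$, for large $n$ and all $u>0$ we have
$$\frac{\phi'(u)}{\phi(u)}\le-T'+\frac2{L-2}+\sum_{j=0}^{n-2}\frac1{u+j}\le-(\ell+s')+\sum_{j=0}^{n-2}\frac1{u+j}.$$
Now (7) and Lemma 2 give
$$b\le\chi_n(\ell+s')\longrightarrow\chi(s')<b.$$
This contradiction proves Theorem 4(i). ∎
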